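\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde{O}}
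\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Recursive LASSO at Nearly Linear Cost per Sample: An Online Parallel Algorithm and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of keeping up with the recursive LASSO, that is, with the sequence of $\ell_1$-regularized least-square problems in $K$ unknowns that is generated as samples arrive. We propose an online parallel algorithm whose output at every time instance $t$ is, with high probability, an exact solution of the current problem after a relative change of at most $\eps$ in the regularization gain of each element. The result has three parts: i) the guarantee holds for every stream of bounded regression vectors, with or without a forgetting factor, and needs no eigenvalue, sparsity or independence assumption; ii) for the gain $t^{-\beta}$ with $1/2\le\beta\le1$ and bounded prediction errors, each instance takes $\Ot(\eps^{-2}t^{2\beta-1})$ operations on vectors of length $K$, which is $\Ot(K)$ arithmetic operations for fixed $\eps$ at the statistical choice $\beta=1/2$; and iii) an unconditional lower bound shows that this number of vector operations is optimal up to logarithmic factors for $\eps\ge t^{\beta-1}$, and that exact solutions require nearly $K$ vector operations per sample. Error bounds for constant and time-varying sparse signals follow.
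\end{abstract}

\section{Introduction}

Adaptive filtering offers two classical ways to estimate a vector of dimension $K$ from sequential linear measurements. The least-mean-square (LMS) algorithm spends $O(K)$ operations per sample, but its behavior depends on the conditioning of the data. The recursive least-square (RLS) algorithm spends $O(K^2)$ operations, and in return it solves the least-square problem of all past samples at every time instance, whatever the data are.

For sparse signals, the least-square problem is replaced by the LASSO \cite{Tib}, and no analogue of the RLS recursion is available. The solution can be updated by homotopy \cite{GE}, at a cost that depends on how often the support changes. Other schemes perform a few inexpensive iterations per sample, such as coordinate updates \cite{ABG,ZN} or thresholded gradient steps \cite{BKT}. Yang, Zhang, Pesavento and Palomar \cite{YZPP} update all elements in parallel with a closed-form stepsize, at a cost of order $K^2$. They prove strong consistency for independent and identically distributed (i.i.d.) data with positive definite covariance, for regularization gains such as $\alpha/t^\beta$ with $1/2\le\beta\le1$. Their simulations suggest more, namely that little is lost against solving every LASSO problem exactly, even with a forgetting factor, where their analysis does not apply.

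This observation raises the question that we study: \emph{how much computation per sample is necessary and sufficient to stay with the recursive LASSO at every time instance?}

Later work has mostly bounded the estimation error under a statistical model. The methods of \cite{YYZS,YS} attain the statistical rate of the LASSO under restricted eigenvalue conditions, and they maintain a $K\times K$ matrix. Stochastic approximation methods \cite{ANW,SWL,IBJP} have essentially linear cost, but they rely on a stochastic model with restricted strong convexity or irrepresentability, and they do not solve the LASSO problem of the observed data. Two results for arbitrary streams are closest to ours. In \cite{MSDC}, every prefix of a sum of $T$ strongly convex losses is minimized to accuracy $1/T$ with $\Ot(T^{4/3})$ gradient evaluations in total, with a polynomial dependence on the condition number. In \cite{JPW}, the unregularized least-square objective is maintained within a factor $1+\eps$ in total time $\Ot(TK+K^5/\eps^4)$, and high accuracy is shown to cost $K^{2-o(1)}$ per sample under the online matrix-vector conjecture. A fixed relative error in the objective is not enough for our purpose, because it permits an estimation error that does not decrease with $t$.

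We instead allow a relative error $\eps$ in the regularization gain of each element. A constant $\eps$ then already preserves the standard error bounds of the LASSO. We obtain the following results.

1) We give a randomized online algorithm that solves every LASSO problem of the sequence in this sense (Theorem \ref{thm:main}). The sample covariance may be singular, the samples may be chosen in response to earlier outputs, and a forgetting factor is allowed. All elements are updated in parallel and in closed form.

2) For the gain $t^{-\beta}$ and bounded prediction errors, instance $t$ takes $\Ot(\eps^{-2}t^{2\beta-1})$ vector operations. This bound holds at each single instance, and no condition number appears in it. At $\beta=1/2$, the recursive LASSO therefore has the cost of LMS up to logarithmic factors. We know of no earlier algorithm with such a guarantee.

3) The bound is optimal up to logarithmic factors, in both $t$ and $\eps$, among all algorithms that access their memory one vector at a time (Theorem \ref{thm:lower}). The lower bound uses no unproved conjecture. The range $1/2\le\beta\le1$ of \cite{YZPP} thus runs exactly from the cost of LMS to the cost of RLS.

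Section \ref{sec:model} formulates the problem and Section \ref{sec:alg} develops the algorithm. Section \ref{sec:ext} contains the lower bound and the consequences for signal estimation, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\emph{Notation:} Vectors and matrices are written in bold, and $\nm{\dd}_{\G}^2\triangleq\dd^\top\G\dd$. Scalar functions act element-wise on vectors, with $\sign(0)=0$. The projection of $x$ onto $[a,b]$ is $[x]_a^b$, and $\x_{\mathcal S}$ is $\x$ with the elements outside $\mathcal S$ set to zero. A \emph{vector operation} is an element-wise operation or an inner product on vectors of length $K$, or the retrieval of one stored, possibly randomly chosen, vector. It costs $O(K)$ arithmetic operations. The letters $c,C$ denote positive absolute constants, and $\Ot$ hides polylogarithmic factors.

\section{System Model and Problem Formulation}\label{sec:model}

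At time instance $t=1,\ldots,T$, a regression vector $\g_t\in\mathbb R^K$ and a measurement $y_t\in\mathbb R$ arrive. Starting from $\G^{(0)}=\mathbf 0$ and $\bb^{(0)}=\mathbf 0$, define
\begin{equation}\label{eq:rec}
\G^{(t)}=(1-\omega^{(t)})\G^{(t-1)}+\omega^{(t)}\g_t\g_t^\top,\qquad
\bb^{(t)}=(1-\omega^{(t)})\bb^{(t-1)}+\omega^{(t)}y_t\g_t .
\end{equation}
Sample $i$ thus has the weight $p_i^{(t)}\triangleq\omega^{(i)}\prod_{m=i+1}^t(1-\omega^{(m)})$ at time $t$, and $\sum_{i\le t}p_i^{(t)}\le1$. The recursive LASSO is the sequence of problems
\begin{equation}\label{eq:lasso}
\min_{\x}\ \tfrac12\x^\top\G^{(t)}\x-(\bb^{(t)})^\top\x+\mu^{(t)}\nm{\x}_1,\qquad t=1,\ldots,T .
\end{equation}
We use two assumptions:
\begin{enumerate}
\item[(A1)] $\nm{\g_t}_\infty\le1$ for all $t$.
\item[(A2)] The sequences $\omega^{(t)}\in(0,1]$ and $\mu^{(t)}>0$ are given and nonincreasing, $t\omega^{(t)}$ is nondecreasing, and $\mu^{(t)}\ge(1-\omega^{(t)})\mu^{(t-1)}$, where $\mu^{(0)}\triangleq\mu^{(1)}$.
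\end{enumerate}
Assumption (A1) fixes the scale. Gaussian vectors with unit variances and arbitrary correlations satisfy it with high probability after division by $C\sqrt{\log(KT)}$. Assumption (A2) covers the sample average $\omega^{(t)}=1/t$ with $\mu^{(t)}=\alpha/t^\beta$ and $0\le\beta\le1$. It also covers a forgetting factor $1-\omega$, for which $\omega^{(t)}=\omega$ and $\mu^{(t)}=\mu$.

For $0\le\eps\le1/4$, we call $\x$ an \emph{$\eps$-solution at time $t$} if there is a subgradient $\bxi\in\partial\nm{\x}_1$ such that
\begin{equation}\label{eq:kkt}
\nm{\bb^{(t)}-\G^{(t)}\x-\mu^{(t)}\bxi}_\infty\le\eps\mu^{(t)} .
\end{equation}
This is the perturbed optimality condition of Mairal and Yu \cite{MY}. It holds if and only if $\x$ is an exact minimizer of (\ref{eq:lasso}) with the penalty replaced by $\sum_k\mu_k|x_k|$, for some gains with $|\mu_k-\mu^{(t)}|\le\eps\mu^{(t)}$. Indeed, one takes $\mu_k=|(\bb^{(t)}-\G^{(t)}\x)_k|$ if $x_k\ne0$, and $\mu_k=(1+\eps)\mu^{(t)}$ otherwise.

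The usual analysis of the LASSO \cite{BRT,GB} applies to $\eps$-solutions, as the next lemma records. We omit the time index in it.

\begin{lem}\label{lem:oracle}
Let $\x$ be an $\eps$-solution. Let $\x^\circ$ be any vector with $\nm{\bb-\G\x^\circ}_\infty\le\mu/4$, and let $\mathcal S$ be its support. Then
\begin{equation}\label{eq:oracle}
\nm{\x}_1\le3\nm{\x^\circ}_1,\qquad
\nm{\x-\x^\circ}_{\G}^2\le\min\Bigl\{\frac32\mu\nm{\x^\circ}_1,\frac{9|\mathcal S|\mu^2}{4\phi}\Bigr\},\qquad
\nm{\x-\x^\circ}_1\le\frac{6|\mathcal S|\mu}{\phi},
\end{equation}
where $\phi\triangleq\inf\{|\mathcal S|\nm{\dd}_{\G}^2/\nm{\dd_{\mathcal S}}_1^2:\dd\ne\mathbf 0,\ \nm{\dd_{\mathcal S^c}}_1\le3\nm{\dd_{\mathcal S}}_1\}$ is the compatibility constant. The bounds involving $\phi$ are void if $\phi=0$.
\end{lem}
\begin{IEEEproof}
Put $\dd=\x-\x^\circ$. By (\ref{eq:kkt}), $\nm{\G\dd+\mu\bxi}_\infty\le\mu/2$. Since $\bxi^\top\dd\ge\nm{\x}_1-\nm{\x^\circ}_1$, we get
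\[
\nm{\dd}_{\G}^2\le\tfrac\mu2\nm{\dd}_1+\mu(\nm{\x^\circ}_1-\nm{\x}_1).
\]
The right side is at most $\frac\mu2(3\nm{\x^\circ}_1-\nm{\x}_1)$, which proves the bounds without $\phi$. It is also at most $\frac\mu2(3\nm{\dd_{\mathcal S}}_1-\nm{\dd_{\mathcal S^c}}_1)$. Hence $\nm{\dd_{\mathcal S^c}}_1\le3\nm{\dd_{\mathcal S}}_1$ and $\nm{\dd_{\mathcal S}}_1\le3|\mathcal S|\mu/(2\phi)$, which proves the others.
\end{IEEEproof}

Our goal is to output an $\eps$-solution $\x^{(t)}$ at every time $t$. Forming $\G^{(t)}$ would already cost $K$ vector operations per instance, so the algorithm will work with the stored samples instead.

\section{The Online Parallel Algorithm}\label{sec:alg}

The algorithm rests on the following count, stated for $\omega^{(t)}=1/t$. The arrival of $h$ samples makes an earlier solution suboptimal by about $\Delta=h/t$. We will show that a suboptimality $\Delta$ can be repaired by looking at about $\Delta/\nu^2$ random past samples, at the price of an additional error $\nu$ in (\ref{eq:kkt}). For $\nu$ of order $t^{-1/2}$, this is about $h$ past samples. The errors of successive repairs add up, so we arrange that every estimate descends from the initial one through only $O(\log T)$ repairs.

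Fix $\eps\in(0,1/4]$ and a failure probability $\delta\in(0,1/2)$, and let $D\triangleq\lceil2\log_2T\rceil+3$. The unit of work is a \emph{job}. It receives a pair $(\uu,\bxi')$ with $\bxi'\in\partial\nm{\uu}_1$, computed for a time $s'$, and it returns a pair $(\x,\bxi)$ for a later time $s$. Within a job, we write $\G,\bb,\mu,p_i$ for the quantities at time $s$, and $\G',\bb',\mu'$ for those at time $s'$.

A job carries an estimate $\cc$ of the negative gradient $\bb-\G\uu$. Its progress is measured by the \emph{gap with slack $\tau\ge0$}:
\begin{equation}\label{eq:gap}
\Gamma_\tau(\uu,\cc)\triangleq\sup_{\dd}\Bigl\{\cc^\top\dd-\tfrac12\nm{\dd}_{\G}^2+\mu\nm{\uu}_1-\mu\nm{\uu+\dd}_1-\tau\nm{\dd}_1\Bigr\}.
\end{equation}
If $\cc$ is exact and $\tau=0$, this is the suboptimality of $\uu$ in (\ref{eq:lasso}). The last term is the perturbation in Ekeland's variational principle \cite{Eke}. It discounts improvements that are far from $\uu$, and it will take the place of strong convexity. A job has three steps.

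\textbf{Step 1 (Warm Start):} Let $\theta\triangleq\prod_{i=s'+1}^s(1-\omega^{(i)})$. From the a priori errors $e_i\triangleq y_i-\g_i^\top\uu$ of the new samples, compute
\begin{equation}\label{eq:warm}
\cc=\theta\mu'\bxi'+\sum_{i=s'+1}^sp_ie_i\g_i,\qquad
\Delta=\frac12\sum_{i=s'+1}^sp_ie_i^2+(\mu-\theta\mu')\nm{\uu}_1 .
\end{equation}
The old negative gradient is deliberately replaced by $\mu'\bxi'$. This treats $\uu$ as an exact solution at time $s'$, so that no gap is inherited from earlier jobs.

\begin{prop}[\textbf{Initial Gap}]\label{prop:warm}
The quantities in (\ref{eq:warm}) satisfy $\Gamma_0(\uu,\cc)\le\Delta$ and
\begin{equation}\label{eq:inherit}
\bb-\G\uu-\cc=\theta(\bb'-\G'\uu-\mu'\bxi').
\end{equation}
\end{prop}
\begin{IEEEproof}
By (\ref{eq:rec}), $\G=\theta\G'+\sum_{i>s'}p_i\g_i\g_i^\top$ and $\bb=\theta\bb'+\sum_{i>s'}p_iy_i\g_i$, which gives (\ref{eq:inherit}). Since $\G'\succeq\mathbf 0$, the expression in (\ref{eq:gap}) with $\tau=0$ is at most
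\[
\theta\mu'\bigl(\bxi'^\top\dd+\nm{\uu}_1-\nm{\uu+\dd}_1\bigr)
+(\mu-\theta\mu')\bigl(\nm{\uu}_1-\nm{\uu+\dd}_1\bigr)
+\sum_{i>s'}p_i\bigl(e_i\g_i^\top\dd-\tfrac12(\g_i^\top\dd)^2\bigr).
\]
The first term is nonpositive because $\bxi'$ is a subgradient. The second is at most $(\mu-\theta\mu')\nm{\uu}_1$ because $\mu\ge\theta\mu'$ by (A2). Each summand of the third is at most $p_ie_i^2/2$.
\end{IEEEproof}

\textbf{Step 2 (Parallel Correction):} Let $\nu\triangleq\eps\mu/D$ and $\Delta_0\triangleq\max(\Delta,\nu^2)$. Let $J$ be the smallest positive integer with $2^{-J}\Delta_0\le\nu^2/(2(3J+2)^2)$, and put
\[
\eta\triangleq\frac{\nu}{3J+2},\qquad\Lambda\triangleq\log\frac{6KTJ}{\delta},\qquad\Delta_m\triangleq2^{-m}\Delta_0,\qquad\tau_m\triangleq2m\eta .
\]
The pair $(\uu,\cc)$ is updated in stages $m=0,\ldots,J-1$. Stage $m$ uses the radius, stepsize and length
\begin{equation}\label{eq:par}
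\rho=\frac{\Delta_m}{\eta},\qquad\gamma=\frac{\eta}{128(\Delta_m+\mu^2)},\qquad n=\Bigl\lceil\frac{5120(\Delta_m+\mu^2)\Lambda}{\eta^2}\Bigr\rceil .
\end{equation}
It draws $\tilde\g_1,\ldots,\tilde\g_{2n}$ independently. Each draw equals the stored vector $\g_i$, $i\le s$, with probability $p_i$, and equals $\mathbf 0$ with the remaining probability, so that $\mathbb E[\tilde\g\tilde\g^\top]=\G$. Starting from $\zz_1=\mathbf 0$, the stage computes for $i=1,\ldots,n$
\begin{equation}\label{eq:eg}
\begin{aligned}
\dd_i&=\rho\,\frac{\sinh(\zz_i)}{\one^\top\cosh(\zz_i)},\\
\ff_i&=(\tilde\g_i^\top\dd_i)\tilde\g_i-\cc+\mu\sign(\uu+\dd_i)+(\tau_m+\eta)\sign(\dd_i),\\
\zz_{i+1}&=\zz_i-\gamma\ff_i .
\end{aligned}
\end{equation}
With $\bar\dd\triangleq\frac1n\sum_{i=1}^n\dd_i$, it then replaces $(\uu,\cc)$ by
\begin{equation}\label{eq:upd}
\uu^+=\uu+\bar\dd,\qquad\cc^+=\cc-\frac1n\sum_{i=n+1}^{2n}(\tilde\g_i^\top\bar\dd)\tilde\g_i .
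\end{equation}

The recursion (\ref{eq:eg}) is the exponentiated gradient filter of Kivinen and Warmuth \cite{KW}. Sampling only the change of the gradient is the idea of variance reduction \cite{JZ}, and recentering a regularizer in stages is the idea of recursive regularization \cite{AZ,FSSSSW}. Here an exact gradient is never computed, because its sampling error is absorbed in the slack.

\begin{prop}[\textbf{Gap Halving}]\label{prop:halve}
Suppose $\Gamma_{\tau_m}(\uu,\cc)\le\Delta_m$ at the start of stage $m$. Then, with probability at least $1-\delta/(2TJ)$,
\[
\Gamma_{\tau_{m+1}}(\uu^+,\cc^+)\le\Delta_{m+1}\qquad\text{and}\qquad\nm{\cc-\G(\uu^+-\uu)-\cc^+}_\infty\le\eta .
\]
\end{prop}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:halve}.
\end{IEEEproof}

\textbf{Step 3 (Thresholding):} A small gap does not yet imply (\ref{eq:kkt}), since $\uu$ may have many tiny nonzero elements. For the pair $(\uu,\cc)$ produced by Step 2, define
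\[
\mathcal Z\triangleq\{k:u_k\ne0,\ c_k\sign(u_k)<\mu-\tau_J-\eta\}.
\]
The job returns
\begin{equation}\label{eq:thr}
\x=\uu-\uu_{\mathcal Z},\qquad
\xi_k=\begin{cases}\sign(x_k),&x_k\ne0,\\ [c_k/\mu]_{-1}^{1},&x_k=0.\end{cases}
\end{equation}
By construction, $\bxi\in\partial\nm{\x}_1$.

\begin{prop}[\textbf{Thresholding Error}]\label{prop:thr}
If $\Gamma_{\tau_J}(\uu,\cc)\le\eta^2/2$, then $\nm{\x-\uu}_1\le\eta$ and $\nm{\cc-\mu\bxi}_\infty\le\tau_J+\eta$.
\end{prop}
\begin{IEEEproof}
By (A1), $\nm{\dd}_{\G}\le\nm{\dd}_1$. Restricting $\dd$ in (\ref{eq:gap}) to one coordinate therefore shows that, for any pair and any $\tau$,
\begin{equation}\label{eq:cinf}
\nm{\cc}_\infty\le\mu+\tau+\sqrt{2\Gamma_\tau(\uu,\cc)} .
\end{equation}
Thus $\nm{\cc}_\infty\le\mu+\tau_J+\eta$, and the second claim follows from the definition of $\mathcal Z$. If $\nm{\uu_{\mathcal Z}}_1>\eta$, take $\dd=-\eta\uu_{\mathcal Z}/\nm{\uu_{\mathcal Z}}_1$ in (\ref{eq:gap}). This gives the contradiction
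\[
\Gamma_{\tau_J}(\uu,\cc)>-(\mu-\tau_J-\eta)\eta-\eta^2/2+\mu\eta-\tau_J\eta=\eta^2/2 .
\]
\end{IEEEproof}

It remains to schedule the jobs. We use a dyadic schedule whose work is spread over time, as in the dynamization of data structures \cite{BS,OL}. For each level $\ell\ge0$ and each $j\ge1$ with $s=j2^\ell\le T$, there is a job $(\ell,j)$ for time $s$. It is \emph{active} during the $2^\ell$ instances $s,\ldots,s+2^\ell-1$. Its input is the output of
\begin{equation}\label{eq:parent}
\operatorname{parent}(\ell,j)=\begin{cases}
(\ell+1,\lfloor j/2\rfloor-1),&j\ge4,\\
(\ell,j-1),&j=2,3,\\
(\ell-1,1),&j=1,\ \ell\ge1 .
\end{cases}
\end{equation}
Job $(0,1)$ starts from $(\mathbf 0,\mathbf 0)$ with $s'=0$. A job of level $0$ is executed in its single active instance. A job of higher level spreads Step 1 evenly over the first half of its active instances. The length of Steps 2 and 3 is then known, and they are spread evenly over the second half.

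\begin{algorithm}[t]
\textbf{Input:} $\eps$, $\delta$, $T$, and the sequences $\omega^{(t)}$, $\mu^{(t)}$.

For $t=1,\ldots,T$:

\quad 1. Store the sample $(\g_t,y_t)$.

\quad 2. For each $\ell$ such that $2^\ell$ divides $t$, start job $(\ell,t/2^\ell)$ from the output of its parent (\ref{eq:parent}).

\quad 3. Advance each active job by its share of (\ref{eq:warm}), (\ref{eq:eg})--(\ref{eq:upd}) and (\ref{eq:thr}).

\quad 4. Output the vector $\x^{(t)}$ returned by job $(0,t)$.
\caption{The Online Parallel Algorithm with Dyadic Warm Starts}\label{alg:main}
\end{algorithm}

The cost of Algorithm \ref{alg:main} depends on the data only through the size of the a priori errors and of the penalty. We define the \emph{error level} $E_t\ge0$ by
\begin{equation}\label{eq:level}
E_t^2\triangleq\max_{\text{jobs active at }t}\Bigl\{\frac1{s-s'}\sum_{i=s'+1}^se_i^2+\mu'\nm{\uu}_1\Bigr\},
\end{equation}
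where $\uu$ is the input of the job.

\begin{thm}[\textbf{Tracking and Complexity}]\label{thm:main}
Let (A1)--(A2) hold. The samples may otherwise be arbitrary, and each may depend on all earlier outputs.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, every job returns an $\eps$-solution at its time. In particular, $\x^{(t)}$ is an $\eps$-solution at time $t$ for all $t\le T$.
\item[(b)] The number of vector operations at instance $t$ is always at most
\begin{equation}\label{eq:cost}
\frac{C}{\eps^2}\Bigl(1+\frac{\omega^{(t)}E_t^2}{(\mu^{(t)})^2}\Bigr)\log^6\Bigl(\frac{KT(1+E_t/\mu^{(t)})}{\eps\delta}\Bigr).
\end{equation}
\item[(c)] Suppose that, at all times, $|y_t|\le Y$ and every $\eps$-solution has $\ell_1$-norm at most $R$. Then $E_t^2\le(Y+R)^2+Y^2/3$ on the event in (a). One may take for $R$ three times the largest $\ell_1$-norm of the exact solutions of (\ref{eq:lasso}) with the gains $\mu^{(t)}/4$.
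\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:main}.
\end{IEEEproof}

Three features of this result deserve comment.

i) For $\omega^{(t)}=1/t$, $\mu^{(t)}=t^{-\beta}$ with $1/2\le\beta\le1$, and $E_t=O(1)$, the bound (\ref{eq:cost}) is $\Ot(\eps^{-2}t^{2\beta-1})$. At $\beta=1/2$, an instance takes $\Ot(K/\eps^2)$ arithmetic operations, or $\Ot(\eps^{-2})$ time on $K$ processors.

ii) No eigenvalue of $\G^{(t)}$ enters, not even through a logarithm. The theorem applies from the first sample on, and in particular when $t\ll K$.

iii) The stepsizes (\ref{eq:par}) are computed from the observed errors. The algorithm is not given $E_t$, $R$, the sparsity level or the compatibility constant.

\section{Optimality and Extensions}\label{sec:ext}

\subsection{A matching lower bound}

We use the cell-probe model with cells of the size of one vector. The memory consists of at most $2^w$ registers, each holding $K$ words of $w$ bits. At each instance, the algorithm is given $t$ and the new sample, reads and writes registers adaptively, and outputs an estimate. Only the registers and a fixed random string persist between instances. Computation is free, and only register accesses are counted. Up to the precision of the words, LMS makes $O(1)$ accesses per instance, while RLS and the algorithm of \cite{YZPP} make $O(K)$.

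Call a stream \emph{tame} if it satisfies (A1) and, at all times, $|y_t|\le C_1$ and every $\eps$-solution has $\ell_1$-norm at most $C_1$. Here $C_1$ is an absolute constant fixed in the proof.

\begin{thm}[\textbf{Lower Bound}]\label{thm:lower}
Let $T\ge C$, $\omega^{(t)}=1/t$, $\mu^{(t)}=t^{-\beta}$ with $1/2\le\beta\le1$, and $0\le\eps\le1/4$. There is a dimension $K\le T$ with the following property. Suppose that, on every tame stream, a randomized algorithm outputs $\eps$-solutions at all $T$ instances with probability at least $2/3$. Then, on some tame stream, its expected number of register accesses per instance is at least
\begin{equation}\label{eq:lower}
\frac{c}{w\log T}\,\min\Bigl\{T,\ \frac{T^{2\beta-1}}{\eps^2}\Bigr\}.
\end{equation}
For $\eps=0$, the minimum is read as $T$.
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:lower}.
\end{IEEEproof}

On tame streams $E_t=O(1)$ by Theorem \ref{thm:main}(c). Hence (\ref{eq:cost}) and (\ref{eq:lower}) agree up to logarithmic factors whenever $\eps\ge T^{\beta-1}$. In this range, Algorithm \ref{alg:main} fits the model with $w=O(\log T)$. One executes each job entirely at its first instance and stores the samples and job outputs to precision $T^{-C}$, rounding nonzero elements of $\x$ away from zero. Halving $\nu$ absorbs the rounding errors.

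If $\beta=1$ or $\eps=0$, the bound is at least $K$ up to logarithmic factors. The cost of RLS is then unavoidable in this model. In particular, some tolerance in (\ref{eq:kkt}) is necessary for nearly linear cost, even at $\beta=1/2$. Theorem \ref{thm:lower} does not cover algorithms that are charged only for individual, scattered words.

\subsection{Recursive estimation of a constant signal}

Consider the model $y_t=\g_t^\top\x^\star+v_t$. We assume that the noise is conditionally sub-Gaussian: given $\g_t$ and the past, $\mathbb E[e^{av_t}]\le e^{a^2\sigma^2/2}$ for all real $a$. Put $\Lambda_0\triangleq\log(2KT/\delta)$.

\begin{cor}\label{cor:const}
Let (A1) hold, and take $\eps=1/4$, $\omega^{(t)}=1/t$ and $\mu^{(t)}=4\sigma\sqrt{2\Lambda_0/t}$.
\begin{enumerate}
\item[(a)] With probability at least $1-3\delta$, the bounds (\ref{eq:oracle}) hold with $\x=\x^{(t)}$ and $\x^\circ=\x^\star$ for all $t\le T$, and every instance takes $\Ot(1+\nm{\x^\star}_1^2/\sigma^2)$ vector operations.
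\item[(b)] If the pairs $(\g_t,v_t)$ are i.i.d., there is an event of probability at least $1-4\delta$ on which (a) holds and restricted to which the expected number of vector operations at instance $t$ is $\Ot(1+\nm{\x^\star}_1^2/(\sigma^2t))$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Write $R_\star=\nm{\x^\star}_1$. By the Chernoff and union bounds, each of the inequalities $\nm{\frac1t\sum_{i\le t}v_i\g_i}_\infty\le\mu^{(t)}/4$ and $|v_t|\le\sigma\sqrt{2\Lambda_0}$ holds for all $t\le T$ with probability at least $1-\delta$. On these events and that of Theorem \ref{thm:main}(a), Lemma \ref{lem:oracle} applies to the output of every job. Hence $\nm{\uu}_1\le3R_\star$ and $|e_i|\le\sigma\sqrt{2\Lambda_0}+4R_\star$ in (\ref{eq:level}), and (a) follows from (\ref{eq:cost}).

For (b), let $\boldsymbol\Sigma=\mathbb E[\g_t\g_t^\top]$. We apply \cite[Th. 1]{SST} to the square loss and the $\ell_1$-ball of radius $4R_\star$, whose Rademacher complexity is at most $4R_\star\sqrt{2\log(2K)/t}$. With probability at least $1-\delta$, it gives
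\[
\nm{\dd}_{\boldsymbol\Sigma}^2\le2\nm{\dd}_{\G^{(t)}}^2+CR_\star^2\Lambda_0\log^3(2t)/t
\qquad\text{for all }t\le T\text{ and }\nm{\dd}_1\le4R_\star .
\]
Consider a job active at $t\ge2$. It has $s'\ge t/5$ (Appendix \ref{app:main}), and its input $\uu$ is independent of the samples after $s'$. Condition on $\uu$ and the first $s'$ samples. Whenever $\uu$ is an $\eps$-solution and the inequalities above hold at time $s'$, Lemma \ref{lem:oracle} gives, for $i>s'$,
\[
\mathbb E[e_i^2]+\mu'\nm{\uu}_1\le\sigma^2+\nm{\uu-\x^\star}_{\boldsymbol\Sigma}^2+3\mu'R_\star
\le\sigma^2+6\mu'R_\star+\Ot(R_\star^2/t)=\Ot(\sigma^2+R_\star^2/t).
\]
Summing over the $O(\log t)$ active jobs and using (\ref{eq:cost}) proves (b). The case $t=1$ is covered by (a).
\end{IEEEproof}

The algorithm thus has the LASSO prediction error $O(|\mathcal S|\sigma^2\Lambda_0/(\phi t))$ at all times. For i.i.d. data with any covariance, its expected cost is $\Ot(K)$ once $t\ge\nm{\x^\star}_1^2/\sigma^2$.

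\subsection{Recursive estimation of a time-varying signal}

Theorem \ref{thm:main} already covers a forgetting factor, the case that \cite{YZPP} examines by simulation. To turn it into an error bound, let $y_t=\g_t^\top\x_t^\star+v_t$ with noise as above and $\nm{\x_{t+1}^\star-\x_t^\star}_1\le\zeta$. The support may change over time.

\begin{cor}
Let (A1) hold, and take $\eps=1/4$, $\omega^{(t)}=\omega$ and $\mu^{(t)}=4\sigma\sqrt{2\omega\Lambda_0}+4\zeta/\omega$. With probability at least $1-3\delta$, the bounds (\ref{eq:oracle}) hold with $\x=\x^{(t)}$ and $\x^\circ=\x_t^\star$ for all $t\le T$, and every instance takes $\Ot(1+\max_i\nm{\x_i^\star}_1^2/\sigma^2)$ vector operations.
\end{cor}
\begin{IEEEproof}
We have $\bb^{(t)}-\G^{(t)}\x_t^\star=\sum_ip_i^{(t)}\g_i\bigl(v_i+\g_i^\top(\x_i^\star-\x_t^\star)\bigr)$. Since $\sum_i(p_i^{(t)})^2\le\omega$ and $\sum_ip_i^{(t)}(t-i)\le1/\omega$, its $\ell_\infty$-norm is at most $\mu^{(t)}/4$ for all $t\le T$ with probability at least $1-\delta$. The rest is as in Corollary \ref{cor:const}(a).
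\end{IEEEproof}

\subsection{A special case: batch processing}

A single job with $s'=0$ and $s=T$ has $\Delta=\bar Y^2/2$, where $\bar Y^2\triangleq\frac1T\sum_ty_t^2$ and $\omega^{(t)}=1/t$. By (\ref{eq:jobcost}) below, it finds an $\eps$-solution of the batch LASSO in $\Ot(TK/\eps^2)$ arithmetic operations whenever $\mu\ge\bar Y/\sqrt T$, for any design satisfying (A1). Nearly linear time was obtained in \cite{KLLST} for sparse recovery from designs that contain a restricted isometry. That work also covers noiseless recovery, which our condition on $\mu$ excludes.

\section{Concluding Remarks}\label{sec:conc}

Keeping an $\eps$-solution of the recursive LASSO with gain $t^{-\beta}$ costs $\eps^{-2}t^{2\beta-1}$ vector operations per sample on tame streams, up to logarithmic factors, for $1/2\le\beta\le1$ and $\eps\ge t^{\beta-1}$. Within this range, the gain $t^{-1/2}$ that suppresses the noise is exactly the one at which the cost of LMS becomes attainable. The conditioning of the data affects the estimation error of the LASSO, but not the cost of following it.

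These results concern orders of growth. The constants and logarithmic factors in (\ref{eq:cost}) are large and have not been optimized, and we report no simulations. The algorithm also stores the samples, which takes less memory than $\G^{(t)}$ only when $t<K$.

\appendices

\section{Proof of Proposition \ref{prop:halve}}\label{app:halve}

We write $\Delta=\Delta_m$ and $\tau=\tau_m$, and note that $\tau+\eta\le\nu\le\mu$. Define
\[
H(\dd)\triangleq-\cc^\top\dd+\mu\nm{\uu+\dd}_1-\mu\nm{\uu}_1+(\tau+\eta)\nm{\dd}_1,\qquad
\Psi(\dd)\triangleq\tfrac12\nm{\dd}_{\G}^2+H(\dd).
\]
We use a standard form of Freedman's inequality. Let $X_1,\ldots,X_n$ be adapted with $|X_i|\le1/\vartheta$, and let $\mathbb E_i$ be the expectation given the first $i-1$ draws. Then, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:freed}
\sum_i(\mathbb E_iX_i-X_i)\le\vartheta\sum_i\mathbb E_iX_i^2+\Lambda/\vartheta .
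\end{equation}
Indeed, $e^{-x}\le1-x+x^2$ for $|x|\le1$, so $\exp\sum_i(\vartheta\mathbb E_iX_i-\vartheta X_i-\vartheta^2\mathbb E_iX_i^2)$ is a supermartingale, and Markov's inequality applies.

The proof has three parts. We locate a minimizer of $\Psi$, show that $\bar\dd$ nearly attains the minimum, and then move the center to $\uu^+$.

\textbf{Part 1)} The hypothesis says that $\Psi(\dd)\ge-\Delta+\eta\nm{\dd}_1$ for all $\dd$. Since $\Psi(\mathbf 0)=0$, the function $\Psi$ has a minimizer $\dd^\star$, and $\nm{\dd^\star}_1\le\Delta/\eta=\rho$. As $H$ is convex,
\begin{equation}\label{eq:growth}
\Psi(\dd)-\Psi(\dd^\star)\ge\tfrac12\nm{\dd-\dd^\star}_{\G}^2\qquad\text{for all }\dd .
\end{equation}
Taking $\dd=\mathbf 0$ gives $\nm{\dd^\star}_{\G}^2\le2\Delta$.

\textbf{Part 2)} Let $\kappa\triangleq\gamma\rho=\Delta/(128(\Delta+\mu^2))$ and $W_i\triangleq2\cdot\one^\top\cosh(\zz_i)$. Apply Hoeffding's lemma to the variable that takes the value $\pm f_{i,k}$ with probability $e^{\pm z_{i,k}}/W_i$. It gives
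\[
\log(W_{i+1}/W_i)\le-\gamma\ff_i^\top\dd_i/\rho+\gamma^2\nm{\ff_i}_\infty^2/2 .
\]
Moreover, $\log W_1=\log(2K)\le\Lambda$ and $\log W_{n+1}\ge\nm{\zz_{n+1}}_\infty\ge\zz_{n+1}^\top\dd^\star/\rho$. Summing over $i$ yields
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\ff_i^\top(\dd_i-\dd^\star)\le\frac{\rho^2\Lambda}{\kappa}+\frac\kappa2\sum_{i=1}^n\nm{\ff_i}_\infty^2 .
\end{equation}

Put $a_i=\tilde\g_i^\top\dd_i$. The vector $\ff_i-a_i\tilde\g_i$ is a subgradient of $H$ at $\dd_i$. By (\ref{eq:cinf}), its $\ell_\infty$-norm is at most $\sqrt{2\Delta}+4\mu$. Therefore $\frac12\nm{\ff_i}_\infty^2\le a_i^2+4\Delta+32\mu^2$. With
\[
X_i\triangleq a_i\,\tilde\g_i^\top(\dd_i-\dd^\star)-\kappa a_i^2 ,
\]
inequality (\ref{eq:regret}) implies
\begin{equation}\label{eq:path}
\sum_{i=1}^n\bigl(X_i+H(\dd_i)-H(\dd^\star)\bigr)\le\frac{\rho^2\Lambda}{\kappa}+n\kappa(4\Delta+32\mu^2).
\end{equation}
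Both $\dd_i$ and $\dd^\star$ have $\ell_1$-norm at most $\rho$, so $|X_i|\le3\rho|a_i|\le3\rho^2$. We apply (\ref{eq:freed}) with $\vartheta=\kappa/(9\rho^2)$, for which $\vartheta\mathbb E_iX_i^2\le\kappa\nm{\dd_i}_{\G}^2$. With probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:conc}
\sum_{i=1}^nX_i\ge\sum_{i=1}^n\Bigl(\dd_i^\top\G(\dd_i-\dd^\star)-2\kappa\nm{\dd_i}_{\G}^2\Bigr)-\frac{9\rho^2\Lambda}{\kappa}.
\end{equation}
Since $\kappa\le1/8$ and $\nm{\dd^\star}_{\G}^2\le2\Delta$, we have
\begin{align*}
\dd_i^\top\G(\dd_i-\dd^\star)&=\tfrac12\nm{\dd_i}_{\G}^2-\tfrac12\nm{\dd^\star}_{\G}^2+\tfrac12\nm{\dd_i-\dd^\star}_{\G}^2,\\
2\kappa\nm{\dd_i}_{\G}^2&\le\tfrac12\nm{\dd_i-\dd^\star}_{\G}^2+8\kappa\Delta .
\end{align*}
Substituting these relations and (\ref{eq:conc}) into (\ref{eq:path}), and using the convexity of $\Psi$ and (\ref{eq:par}), we obtain
\begin{equation}\label{eq:half}
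\Psi(\bar\dd)-\Psi(\dd^\star)\le\frac{10\rho^2\Lambda}{\kappa n}+\kappa(12\Delta+32\mu^2)\le\frac\Delta4+\frac\Delta4=\frac\Delta2 .
\end{equation}

\textbf{Part 3)} Condition on the first $n$ draws and suppose that (\ref{eq:half}) holds. By (\ref{eq:growth}), $\nm{\bar\dd}_{\G}^2\le(\sqrt\Delta+\sqrt{2\Delta})^2\le6\Delta$. For $i>n$, the variables $\pm\tilde g_{i,k}\,\tilde\g_i^\top\bar\dd$ are thus bounded by $\rho$ and have second moment at most $6\Delta$. Apply (\ref{eq:freed}) with $\vartheta=\eta/(12\Delta)$ for each $k$ and each sign. With probability at least $1-2Ke^{-\Lambda}$,
\begin{equation}\label{eq:cerr}
\nm{\cc-\G\bar\dd-\cc^+}_\infty\le\frac\eta2+\frac{12\Delta\Lambda}{\eta n}\le\eta .
\end{equation}
For every $\dd$, (\ref{eq:half}) and the triangle inequality give
\[
-\frac\Delta2\le\Psi(\bar\dd+\dd)-\Psi(\bar\dd)
\le\tfrac12\nm{\dd}_{\G}^2-(\cc-\G\bar\dd)^\top\dd+\mu\nm{\uu^++\dd}_1-\mu\nm{\uu^+}_1+(\tau+\eta)\nm{\dd}_1 .
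\]
By (\ref{eq:cerr}), replacing $\cc-\G\bar\dd$ by $\cc^+$ changes the right side by at most $\eta\nm{\dd}_1$. Hence $\Gamma_{\tau+2\eta}(\uu^+,\cc^+)\le\Delta/2$. The total failure probability is at most $3Ke^{-\Lambda}=\delta/(2TJ)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first check the schedule, then the accuracy, and finally the cost.

\textbf{Part 1)} For $j\ge4$, the parent of $(\ell,j)$ has time $s'=(2\lfloor j/2\rfloor-2)2^\ell$, and its last active instance is $2\lfloor j/2\rfloor2^\ell-1<s$. In the other two cases of (\ref{eq:parent}), the last active instance of the parent is $s-1$. Every input is therefore available in time. In all cases $s-s'\le3\cdot2^\ell$. Except for job $(0,1)$, we also have $s'\ge2s/5$, and hence $s'\ge t/5$ at every active instance $t$.

Define the depth of a job as the number of jobs on its chain of parents, including itself and $(0,1)$. Along this chain, the first rule of (\ref{eq:parent}) at least halves $j$, so it is used at most $\log_2T$ times. The second rule is then used at most twice, and after that the third rule at most $\log_2T$ times. Every depth is thus at most $D$.

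\textbf{Part 2)} The input of a job and the samples it uses are fixed when it starts, and its draws are fresh. Propositions \ref{prop:warm} and \ref{prop:halve} therefore apply conditionally on the past, also when the stream is adaptive. There are at most $2T$ jobs. By the union bound, with probability at least $1-\delta$ the conclusion of Proposition \ref{prop:halve} holds in every stage of every job. We work on this event.

Let $(\uu_0,\cc_0)$ and $(\uu_J,\cc_J)$ be the pairs of a job before and after Step 2. Summing over the stages gives $\nm{\cc_0-\G(\uu_J-\uu_0)-\cc_J}_\infty\le J\eta$. Since $\Delta_J\le\eta^2/2$, Proposition \ref{prop:thr} applies. All elements of $\G$ lie in $[-1,1]$, so
\[
\nm{\cc_0-\G(\x-\uu_0)-\mu\bxi}_\infty\le J\eta+\eta+(2J+1)\eta=\nu .
\]
Combining this with (\ref{eq:inherit}) and $\theta\mu'\le\mu$, we get
\[
\frac{\nm{\bb-\G\x-\mu\bxi}_\infty}{\mu}\le\frac{\nm{\bb'-\G'\uu_0-\mu'\bxi'}_\infty}{\mu'}+\frac\eps D .
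\]
The initial pair has error zero at time $0$. Induction on the depth proves (a).

\textbf{Part 3)} Step 1 takes $O(s-s')$ vector operations. By (\ref{eq:par}) and $\sum_m\Delta_m\le2\Delta_0$, Steps 2 and 3 take
\begin{equation}\label{eq:jobcost}
O\Bigl(\frac{\Lambda(\Delta_0+J\mu^2)}{\eta^2}\Bigr)=O\Bigl(\frac{\Lambda J^2D^2}{\eps^2}\Bigl(J+\frac{\Delta}{\mu^2}\Bigr)\Bigr)
\end{equation}
vector operations. Consider a job of level $\ell$ that is active at $t$. By (A2) and Part 1, $p_i\le\omega^{(i)}\le5\omega^{(t)}$ for $s'<i\le s$. Also, $\mu-\theta\mu'\le(1-\theta)\mu'\le\mu'\sum_{i=s'+1}^s\omega^{(i)}$. Hence $\Delta\le15\cdot2^\ell\omega^{(t)}E_t^2$, while $\mu\ge\mu^{(t)}$. In particular, $J$, $D$ and $\Lambda$ are each at most a constant times the logarithm in (\ref{eq:cost}). At instance $t$, the job performs a fraction $O(2^{-\ell})$ of its work. At most one job per level is active, and there are at most $D$ levels. Summing over the levels proves (b).

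For (c), an $\eps$-solution $\uu$ at time $s'$ satisfies
\[
\tfrac34\mu'\nm{\uu}_1\le(\bb'-\G'\uu)^\top\uu=\sum_{i\le s'}p_i^{(s')}(y_i-\g_i^\top\uu)\,\g_i^\top\uu\le Y^2/4 ,
\]
and $|e_i|\le Y+R$. The last claim is Lemma \ref{lem:oracle} with $\x^\circ$ an exact solution for the gain $\mu^{(t)}/4$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The stream first encodes a matrix and then poses many short queries. An $\eps$-solution at the end of a query approximately solves a linear system involving that matrix, and we show that this requires many accesses. The last step follows the rectangle method for asymmetric communication \cite{MNSW}. A related lower bound for exact matrix-vector products over finite fields is in \cite{CGL}.

We use two facts about independent uniform signs.
\begin{enumerate}
\item[(F1)] A random sign matrix with at most $2q$ rows and columns has spectral norm at most $C_2\sqrt q$ with probability $1-o(1)$ as $q\to\infty$ \cite[Th. 4.4.5]{Ver}.
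\item[(F2)] For a fixed nonzero matrix $\mathbf F$ and a random sign vector $\vv$, the probability of $\nm{\mathbf F\vv}_2<\nm{\mathbf F}_F/2$ is at most $2\exp(-c\nm{\mathbf F}_F^2/\nm{\mathbf F}_2^2)$ \cite[Th. 2.1]{RV}.
\end{enumerate}
Let $a\triangleq1/\sqrt{\log T}$ and $h\triangleq\max\{1,\lceil C_0\eps T^{1-\beta}/a\rceil\}$, where $C_0$ is chosen in Part 3. Let $q$ be the largest power of two with $7hq\le T$, and let $K=2q$. Then $q\ge T/(14h)\ge T^{1/3}$ for large $T$. All terms $o(1)$ below tend to zero as $T\to\infty$, uniformly in the other parameters.

\textbf{Part 1) The stream.} By (F1), at least half of the matrices in $\{\pm1\}^{q\times q}$ have norm at most $C_2\sqrt q$. By Hoeffding's inequality, a Hamming ball of radius $q^2/4$ contains at most a fraction $e^{-q^2/8}$ of all sign matrices. Greedy selection therefore gives a family $\mathcal B$ of at least $\frac12e^{q^2/8}$ matrices of norm at most $C_2\sqrt q$, any two of which differ in at least $q^2/4$ elements. With a $q\times q$ Hadamard matrix $\mathbf H$, put
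\[
\A_{\B}\triangleq\begin{bmatrix}\mathbf H&\B\\ \mathbf H&\mathbf 0\\ \mathbf 0&\mathbf H\end{bmatrix},\qquad\B\in\mathcal B .
\]
Then $q\I\preceq\A_{\B}^\top\A_{\B}\preceq(2+C_2^2)q\I$. The upper right block of $\A_{\B}^\top\A_{\B}$ is $\mathbf H^\top\B$, so
\begin{equation}\label{eq:sep}
\nm{\A_{\B}^\top\A_{\B}-\A_{\B'}^\top\A_{\B'}}_F^2\ge q\nm{\B-\B'}_F^2\ge q^3\qquad\text{for }\B\ne\B' .
\end{equation}

Draw $\B\in\mathcal B$ and $\vv_1,\ldots,\vv_q\in\{\pm1\}^K$ uniformly and independently. Let $\x_0\triangleq(3/q)\one$, and let $[\g,z]$ denote the sample with regression vector $\g$ and measurement $\g^\top\x_0+z$. Put $t_j\triangleq4hq+(3j-1)h$ and $\lambda_j\triangleq t_j\mu^{(t_j)}=t_j^{1-\beta}$ for $j\ge1$, and $\lambda_0\triangleq\lambda_1$. The stream consists of:
\begin{itemize}
\item $h$ copies of $[\g,0]$ for each of the $3q$ rows $\g$ of $\A_{\B}$;
\item $hq$ copies of $[\one,\lambda_0/(hq)]$;
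\item for $j=1,\ldots,q$ in turn, $h$ copies of $[\one,(\lambda_j-\lambda_{j-1})/h]$, then $h$ copies of $[\vv_j,a]$, then $h$ copies of $[\vv_j,-a]$;
\item zero samples up to time $T$.
\end{itemize}
We call the $h$ instances with the sample $[\vv_j,a]$ \emph{query $j$}. It ends at time $t_j$. All samples have $|z|\le7$, and $\nm{\x_0}_1=6$, so $|y_t|\le13$.

Let $\mathcal N$ be the event that $[\vv_1,\ldots,\vv_q]$ has norm at most $C_2\sqrt q$. It has probability $1-o(1)$. We claim that the stream is tame on $\mathcal N$. For $t\le3hq$, we have $\bb^{(t)}=\G^{(t)}\x_0$, and Lemma \ref{lem:oracle} bounds the $\ell_1$-norm of every $\eps$-solution by $18$. For larger $t$, let $n\ge1$ count the samples $[\one,\cdot]$ received in the second and third items outside the queries and their cancellations. Then
\begin{equation}\label{eq:struct}
t\G^{(t)}=\Z+n\one\one^\top,\qquad hq\I\preceq\Z\preceq C_3hq\I,\qquad
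t(\bb^{(t)}-\G^{(t)}\x_0)=\alpha\one+\alpha'\vv_j
\end{equation}
for some $j$, where $C_3=2+3C_2^2$, $0\le\alpha\le7n$ and $0\le\alpha'\le h$. By the Sherman--Morrison formula,
\[
\nm{\alpha(t\G^{(t)})^{-1}\one}_1=\frac{\alpha\nm{\Z^{-1}\one}_1}{1+n\one^\top\Z^{-1}\one}\le7C_3,
\qquad\nm{\alpha'(t\G^{(t)})^{-1}\vv_j}_1\le\frac{hK}{hq}=2 .
\]
Lemma \ref{lem:oracle} with $\x^\circ=(\G^{(t)})^{-1}\bb^{(t)}$ proves the claim with $C_1=3(8+7C_3)$.

\textbf{Part 2) The solutions at time $t_j$.} Fix $j$, and fix $\vv_1,\ldots,\vv_{j-1}$ such that the matrix they form has norm at most $C_2\sqrt q$. Write $\vv=\vv_j$. At time $t_j$,
\[
t_j\G^{(t_j)}=\Z_{\B}+n\one\one^\top+h\vv\vv^\top,\qquad
\Z_{\B}\triangleq h\A_{\B}^\top\A_{\B}+2h\sum_{i<j}\vv_i\vv_i^\top ,
\]
and $t_j(\bb^{(t_j)}-\G^{(t_j)}\x_0)=\lambda_j\one+ah\vv$. Define
\[
\PP_{\B}\triangleq hq(\Z_{\B}+n\one\one^\top)^{-1},\qquad
\chi_{\B}\triangleq\frac1{1+\vv^\top\PP_{\B}\vv/q},\qquad
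\dd_{\B}\triangleq\chi_{\B}\PP_{\B}\vv .
\]
The matrix $\PP_{\B}$ does not depend on $\vv$, and $\mathbf 0\prec\PP_{\B}\preceq\I$. Hence $\chi_{\B}=1-\vv^\top\dd_{\B}/q$ lies in $[1/3,1]$. By the Sherman--Morrison formula, $\x_{\B}\triangleq\x_0+(a/q)\dd_{\B}$ satisfies $\bb^{(t_j)}-\G^{(t_j)}\x_{\B}=\mu^{(t_j)}\one$.

Call the pair $(\vv,\B)$ \emph{regular} if $\nm{\PP_{\B}\vv}_\infty\le2/a$. The rows of $\PP_{\B}$ have Euclidean norm at most one, so by Hoeffding's inequality regularity fails with probability at most $2K/T^2=o(1)$. For a regular pair, all elements of $\x_{\B}$ are positive, so $\x_{\B}$ is the exact solution of (\ref{eq:lasso}).

Let $\x$ be any $\eps$-solution for a regular pair. Subtract the two optimality conditions and take the inner product with $\x-\x_{\B}$. The monotonicity of the subdifferential gives $hq\nm{\x-\x_{\B}}_2^2\le\eps\lambda_j\nm{\x-\x_{\B}}_1$. Therefore
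\begin{equation}\label{eq:near}
\nm{(q/a)(\x-\x_0)-\dd_{\B}}_2\le\frac{\eps\lambda_j\sqrt K}{ah}\le\frac{\sqrt K}{C_0}.
\end{equation}

\textbf{Part 3) Two matrices rarely share a solution.} Let $\B\ne\B'$. Suppose that $(\vv,\B)$ and $(\vv,\B')$ are regular and have a common $\eps$-solution at time $t_j$. By (\ref{eq:near}), $\nm{\dd_{\B}-\dd_{\B'}}_2\le2\sqrt K/C_0$, and hence $|\chi_{\B}-\chi_{\B'}|\le4/C_0$. The identity
\[
\chi_{\B}(\PP_{\B}-\PP_{\B'})\vv=\dd_{\B}-\dd_{\B'}-(\chi_{\B}-\chi_{\B'})\PP_{\B'}\vv
\]
then yields
\begin{equation}\label{eq:small}
\nm{(\PP_{\B}-\PP_{\B'})\vv}_2\le18\sqrt K/C_0 .
\end{equation}
On the other hand, $hq\I\preceq\Z_{\B}\preceq C_3hq\I$, and (\ref{eq:sep}) gives
\[
hq\nm{\Z_{\B}^{-1}-\Z_{\B'}^{-1}}_F\ge\frac{hq\nm{\Z_{\B}-\Z_{\B'}}_F}{(C_3hq)^2}\ge\frac{\sqrt q}{C_3^2}.
\]
The matrix $hq\Z_{\B}^{-1}-\PP_{\B}$ has rank one and norm at most one. Thus, for large $T$,
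\[
\nm{\PP_{\B}-\PP_{\B'}}_F\ge\sqrt q/C_3^2-2\ge c_1\sqrt K,\qquad c_1\triangleq1/(2C_3^2),
\]
while $\nm{\PP_{\B}-\PP_{\B'}}_2\le1$. Choose $C_0=37/c_1$. By (F2), at most a fraction $e^{-c_2q}$ of all $\vv$ satisfy (\ref{eq:small}), where $c_2>0$ is an absolute constant.

\textbf{Part 4) Counting the accesses.} Fix also the random string of the algorithm. The memory at the start of query $j$ then depends only on $\B$, and the samples of the query depend only on $\vv$. Define the \emph{transcript} as the list of registers accessed during the query, in the order of first access, together with their contents at the start of the query. The pairs $(\vv,\B)$ with a given transcript $\pi$ form a product set $\mathcal V_\pi\times\mathcal B_\pi$, where $\mathcal B_\pi$ consists of the matrices whose memory agrees with $\pi$. On this set, the output at time $t_j$ depends only on $\vv$.

Let $r\triangleq\lfloor c_3q/w\rfloor$, and call a transcript \emph{short} if it lists at most $r$ registers. For fixed $\B$, a transcript is determined by its addresses, so at most $2^{wr+1}$ short transcripts occur. For fixed $\vv$, it is determined by its contents, so at most $2^{Kwr+1}$ occur. The probability of a short transcript with $|\mathcal V_\pi|<2^Ke^{-c_2q/2}$ or $|\mathcal B_\pi|<q$ is therefore at most
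\[
2^{wr+1}e^{-c_2q/2}+2^{Kwr+1}q/|\mathcal B| ,
\]
which is $o(1)$ if $c_3$ is a small enough absolute constant.

Consider any other short transcript. For $\vv\in\mathcal V_\pi$, let $f(\vv)$ be the fraction of $\B\in\mathcal B_\pi$ for which $(\vv,\B)$ is regular and the output at $t_j$ is an $\eps$-solution. Drawing two matrices from $\mathcal B_\pi$ independently and using Part 3, we find for uniform $\vv\in\mathcal V_\pi$ that
\[
(\mathbb Ef)^2\le\mathbb Ef^2\le\frac1{|\mathcal B_\pi|}+\frac{2^Ke^{-c_2q}}{|\mathcal V_\pi|}\le\frac1q+e^{-c_2q/2}=o(1).
\]
Now average over the transcripts, the random string and $\vv_1,\ldots,\vv_{j-1}$. The probability that $\mathcal N$ holds, the output at $t_j$ is an $\eps$-solution, and query $j$ makes at most $r$ accesses is $o(1)$.

By hypothesis, $\mathcal N$ holds and all outputs are $\eps$-solutions with probability at least $2/3-o(1)$. For each $j$, the probability that $\mathcal N$ holds and query $j$ makes at least $c_3q/w$ accesses is therefore at least $1/2$. The $q$ queries occupy disjoint instances. Hence, on some tame stream, the expected total number of accesses is at least
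\[
\frac{c_3q^2}{2w}\ge\frac{cT^2}{wh^2}.
\]
Since $h^2\le C\max\{1,\eps^2T^{2-2\beta}\}\log T$, division by $T$ gives (\ref{eq:lower}). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Tib} R. Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. Roy. Statist. Soc. B}, vol. 58, 1996.
\bibitem{GE} P. Garrigues and L. El Ghaoui, ``An homotopy algorithm for the Lasso with online observations,'' in \emph{Proc. NIPS}, 2008.
\bibitem{ABG} D. Angelosante, J. A. Bazerque, and G. B. Giannakis, ``Online adaptive estimation of sparse signals: Where RLS meets the $\ell_1$-norm,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{ZN} Y. V. Zakharov and V. H. Nascimento, ``DCD-RLS adaptive filters with penalties for sparse identification,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{BKT} B. Babadi, N. Kalouptsidis, and V. Tarokh, ``SPARLS: The sparse RLS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
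\bibitem{YZPP} Y. Yang, M. Zhang, M. Pesavento, and D. P. Palomar, ``An online parallel and distributed algorithm for recursive estimation of sparse signals,'' arXiv:1503.03773, 2015.
\bibitem{YYZS} S. Yang, Y. Yan, X. Zhu, and Q. Sun, ``Online linearized LASSO,'' arXiv:2211.06039, 2022.
\bibitem{YS} S. Yang and Q. Sun, ``Online generalized sparse regression: How does overparametrization help?'' arXiv:2608.17466, 2026.
\bibitem{ANW} A. Agarwal, S. Negahban, and M. J. Wainwright, ``Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions,'' in \emph{Proc. NIPS}, 2012.
\bibitem{SWL} J. Steinhardt, S. Wager, and P. Liang, ``The statistics of streaming sparse regression,'' arXiv:1412.4182, 2014.
\bibitem{IBJP} S. Ilandarideva, Y. Bekri, A. Juditsky, and V. Perchet, ``Stochastic mirror descent for large-scale sparse recovery,'' arXiv:2210.12882, 2022.
\bibitem{MSDC} I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher, ``Efficient continual finite-sum minimization,'' in \emph{Proc. ICLR}, 2024.
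\bibitem{JPW} S. Jiang, B. Peng, and O. Weinstein, ``The complexity of dynamic least-squares regression,'' in \emph{Proc. FOCS}, 2023.
\bibitem{MY} J. Mairal and B. Yu, ``Complexity analysis of the Lasso regularization path,'' in \emph{Proc. ICML}, 2012.
\bibitem{BRT} P. J. Bickel, Y. Ritov, and A. B. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{GB} S. van de Geer and P. B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' \emph{Electron. J. Statist.}, vol. 3, 2009.
\bibitem{Eke} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol. 47, 1974.
\bibitem{KW} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Inform. Comput.}, vol. 132, 1997.
\bibitem{JZ} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.
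\bibitem{AZ} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{FSSSSW} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{Proc. COLT}, 2019.
\bibitem{BS} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol. 1, 1980.
\bibitem{OL} M. H. Overmars and J. van Leeuwen, ``Worst-case optimal insertion and deletion methods for decomposable searching problems,'' \emph{Inform. Process. Lett.}, vol. 12, 1981.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari, ``Smoothness, low noise and fast rates,'' in \emph{Proc. NIPS}, 2010.
\bibitem{KLLST} J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, ``Semi-random sparse recovery in nearly-linear time,'' arXiv:2203.04002, 2022.
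\bibitem{MNSW} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. System Sci.}, vol. 57, 1998.
\bibitem{CGL} R. Clifford, A. Gr{\o}nlund, and K. G. Larsen, ``New unconditional hardness results for dynamic and online problems,'' in \emph{Proc. FOCS}, 2015.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{RV} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol. 18, 2013.
\end{thebibliography}

\end{document}
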